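\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\VIX}{\mathrm{VIX}}

\begin{document}
\title[When can log(VIX) be an Ornstein-Uhlenbeck process?]{When Can log(VIX) Be an
Ornstein-Uhlenbeck Process Driven by a L\'{e}vy Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logarithm of the volatility index VIX is often modeled as a L\'{e}vy driven
Ornstein-Uhlenbeck process. We ask whether any arbitrage-free stock price has such a
VIX, and we give a necessary and sufficient condition. It fails unless the driving
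process is a subordinator plus a drift. We deduce that log(VIX) cannot be a
stationary Gaussian process with decaying covariance either. For subordinators, the
VIX must stay above a universal fraction of its root mean square. We find this
fraction exactly for fast mean reversion, and its sharp exponential order for slow
mean reversion. The results are then applied to the gamma and inverse Gaussian models
that have been fitted to VIX data.
\end{abstract}

\maketitle

\section{Introduction}
Let $L$ be a L\'{e}vy process and let $\lambda>0$. The Ornstein-Uhlenbeck (OU) process
with background driving L\'{e}vy process (BDLP) $L$ is the solution of
\begin{equation}
dY_t=-\lambda Y_t\,dt+dL_{\lambda t}.\label{OU}
\end{equation}
In this parametrization, due to Barndorff-Nielsen and Shephard \cite{BNS}, the
invariant law $F_Y$ does not involve $\lambda$. Spiliopoulos \cite{Sp} estimates the
model by the method of moments, fits its gamma and inverse Gaussian versions to
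$\log(\VIX)$, and proposes option pricing in such models as a further problem.

The dynamics of the VIX cannot be chosen freely, however. If the discounted stock
index $S$ is a positive martingale under the pricing measure, then, up to a choice of
units,
\begin{equation}
\VIX_t^2=-\frac{2}{\tau}\,\E\Big[\log\frac{S_{t+\tau}}{S_t}\,\Big|\,\F_t\Big],
\label{VIX}
\end{equation}
where the window $\tau$ is 30 days. Our aim is to decide for which $L$ and $\lambda$
there is a stock price with $\log(\VIX)=Y$ under the pricing measure. The stock may
jump and depend on other factors, and it need not be Markov or time-homogeneous. The
answer is as follows.
\begin{enumerate}
\item A stock price exists if and only if one explicit function is nonnegative on the
support of the invariant law. Otherwise none exists even on a sufficiently long finite
horizon (Theorem \ref{Criterion}).
\item The condition fails for all $\lambda$ and $\tau$ unless $L$ is a subordinator
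plus a drift, and in that case it holds for small $\lambda\tau$ (Theorem
\ref{Dichotomy}). Moreover, no nonconstant stationary Gaussian process with continuous
covariance tending to zero can be $\log(\VIX)$ (Theorem \ref{Gauss}).
\item The smallest possible ratio of the floor of the VIX to its root mean square is
positive. We find it exactly for $\lambda\tau\geq e$, and we show that it equals
\[
\exp\Big\{-\frac{\pi^2}{2\lambda\tau}+O\Big(\log\frac1{\lambda\tau}\Big)\Big\}
\quad\textrm{as }\lambda\tau\to0
\]
(Theorem \ref{Floor}).
\end{enumerate}

The question matters because models of this kind are used to price volatility
derivatives without any reference to a stock. See Detemple and Osakwe \cite{DO} for
the Gaussian case, and Psychoyios et al \cite{PDM} and Menc\'{i}a and Sentana
\cite{MS} for jumps and further extensions. Drift restrictions for market models of
variance swaps and VIX futures are derived in Buehler \cite{Bu} and in Badran and
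Goldys \cite{BG}. Zaugg and Grzelak \cite{ZG} build joint models from prescribed VIX
dynamics, using a shifted diffusion that has a floor by construction.

Section 2 fixes the assumptions and introduces the function that enters the criterion,
and section 3 proves the criterion. In section 4 we determine which BDLPs can occur and
treat Gaussian processes. Section 5 is devoted to the floor. Section 6 applies the
results to the models and the estimates of \cite{Sp}, and section 7 lists some open
questions.

The closest earlier work is Papanicolaou \cite{Pa}. For a VIX that is a function of an
ergodic reversible diffusion, he looks for a spot variance that is a function of the
same diffusion, and he solves the resulting linear equation by a geometric series. Our
formula (\ref{Phi}) is that series, written out for (\ref{OU}). He gives an example in
which the solution cannot be positive, and he notes that no structural conditions for
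positivity are known. For exponentials of Gaussian OU processes, with one or several
factors, he reports numerical evidence that the solution is positive. Theorems
\ref{Dichotomy} and \ref{Gauss} show that it is in fact negative on a set of positive
measure, and that no other stock model repairs this. The obstruction in the one-factor
case is a small log-periodic oscillation, of a kind that is classical in the analysis
of algorithms (see Flajolet et al \cite{FGD}).

\section{Assumptions and Preliminary Results}
Throughout, $L$ is a nondeterministic c\`{a}dl\`{a}g L\'{e}vy process with L\'{e}vy
measure $F_L$, and
\begin{equation}
\E|L_1|<\infty,\qquad \E e^{2L_1}<\infty.\label{Moments}
\end{equation}
The initial value $Y_0$ either has the law $F_Y$ and is independent of $L$, or is a
constant in the support of $F_Y$.

\begin{defi}
A real process $Y$ is \emph{admissible} for the window $\tau$ if, for every
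$T<\infty$, some filtered probability space carries an adapted process with the
finite-dimensional distributions of $Y$, again denoted by $Y$, and a submartingale $A$
such that
\begin{equation}
\tau e^{2Y_t}=\E[A_{t+\tau}-A_t\,|\,\F_t]\quad\textrm{a.s., for each }0\leq t\leq T.
\label{Adm}
\end{equation}
\end{defi}

If $S$ is a positive martingale or local martingale with integrable logarithm, then
$A=-2\log S$ is a submartingale by Jensen's inequality. So $\log(\VIX)$ is always
admissible. The definition also covers the variance swap version of the index, in
which $A$ is the quadratic variation of $\log S$. Adding a constant to $Y$ does not
affect admissibility, so the units in (\ref{VIX}) play no role.

It is convenient to work with
\[
X_t=2Y_{t/\lambda},\qquad \delta=\lambda\tau,\qquad q=e^{-\delta},\qquad
\omega=\frac{2\pi}{\delta}.
\]
Then $dX_t=-X_tdt+2dL_t$. After rescaling $A$ and the filtration, (\ref{Adm}) reads
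$\delta e^{X_t}=\E[A_{t+\delta}-A_t|\F_t]$. We write $F_X$ for the invariant law of $X$,
$\mathcal{X}$ for its support, and $\E_x$ for expectation when $X_0=x\in\R$.

We say that $L$ is a \emph{subordinator plus a drift} if, for some $\ell\in\R$, the
process $L_t-\ell t$ is nondecreasing and equal to the sum of its jumps.

\begin{lem}\label{Support}
If $L$ is a subordinator plus a drift $\ell$, then $\mathcal{X}=[2\ell,\infty)$.
Otherwise $\mathcal{X}$ contains a half-line $(-\infty,c]$.
\end{lem}
\begin{proof}
The law $F_Y$ is infinitely divisible, and it has a Gaussian part exactly when $L$
does. Its L\'{e}vy density is $F_L((y,\infty))/y$ for $y>0$ and $F_L((-\infty,y))/|y|$
for $y<0$ (Sato \cite[Theorem 17.5]{Sato}). Thus, if $F_L\neq0$, the origin lies in the
support of the L\'{e}vy measure of $F_Y$. By \cite[Theorem 24.10]{Sato}, the support of
such a law, or of a Gaussian law, is $\R$, unless the law is of finite variation type
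with jumps of one sign. In that case the support is the half-line that starts at the
drift and points in the direction of the jumps. The formula for the density shows that
$F_Y$ is of this type exactly when $L$ is, with the same sign and the same drift.
\end{proof}

For $0\leq u\leq1$ define
\[
\psi(u)=\log\E e^{2uL_1},\qquad K(u)=\log\int e^{ux}F_X(dx),\qquad
G(u,x)=e^{ux-K(u)},
\]
and put $\kappa=K(1)$. It is standard that $K(u)=\int_0^\infty\psi(ue^{-s})ds$ (see
\cite{BNS}). Hence $K'(u)=\psi(u)/u$, which is continuous on $[0,1]$ by
(\ref{Moments}). Since $X_s$ is the sum of $e^{-s}X_0$ and an independent variable with
cumulant function $K(u)-K(ue^{-s})$, we have
\begin{equation}
\E_xG(u,X_s)=G(ue^{-s},x).\label{Semigroup}
\end{equation}
Differentiating from the left at $u=1$ shows that the positive variables
$1+X_te^{X_t}$ have bounded means, and that these means converge to the stationary
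mean as $t\to\infty$. The variables also converge in law. They are therefore uniformly
integrable along every sequence $t_n\to\infty$.

The function that decides admissibility is $v(x)=\Phi(1,x)$, where
\begin{equation}
\Phi(u,x)=1+\delta\sum_{k=0}^\infty\big(uq^kx-\psi(uq^k)\big)G(uq^k,x).\label{Phi}
\end{equation}
The $k$th term of the series is the value of $u\,\partial_uG$ at $(uq^k,x)$.

\begin{lem}\label{PhiLemma}
The function $\Phi$ is continuous on $(0,1]\times\R$, and
$|\Phi(u,x)|\leq C(1+xe^x)$ for some constant $C$. Moreover,
\begin{equation}
\E_xv(X_s)=\Phi(e^{-s},x),\qquad
\frac1\delta\int_0^\delta\Phi(e^{-s},x)\,ds=G(1,x)=e^{x-\kappa}.\label{Inverse}
\end{equation}
\end{lem}
\begin{proof}
Since $K$ and $K'$ are bounded,
\begin{equation}
|\partial_uG(u,x)|\leq C(1+|x|)e^{ux}.\label{DG}
\end{equation}
So the series converges locally uniformly. The sum of the absolute values of its terms
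is at most $C(1+x)e^x$ for $x\geq0$. It is bounded for $x\leq0$, because
$\sum_{k\in\mathbb{Z}}zq^ke^{-zq^k}$ is a bounded function of $z>0$. The first identity
follows by differentiating (\ref{Semigroup}) in $u$ and summing. For the second, the
$k$th term of $\Phi(e^{-s},x)$ integrates over $s\in[0,\delta]$ to
$G(q^k,x)-G(q^{k+1},x)$. These differences sum to $G(1,x)-1$.
\end{proof}

\section{A Criterion for Admissibility}
By (\ref{Inverse}), the process $e^\kappa v(X_t)$ is a spot variance that reproduces
$e^{X_t}$, provided that it is nonnegative. It is not the only solution of the linear
equation, since (\ref{Adm}) does not see a periodic component of the forward variance
with mean zero. The next lemma is used to show that no such component, random or not,
can compensate for negative values of $v$.

\begin{lem}\label{Strategy}
Let $A$ be integrable and adapted, and let $B_t=\E[A_{t+\delta}-A_t|\F_t]$. Fix
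integers $m,N\geq1$ and put $t_i=i\delta/m$. Let $\theta_i$ be bounded and
$\F_{t_i}$-measurable for $0\leq i<mN$, with $\theta_i=1$ for $i<0$ and $\theta_i=0$
for $i\geq mN$. Then
\begin{equation}
\E B_0+\sum_{i=0}^{mN-1}\E\big[\theta_i(B_{t_{i+1}}-B_{t_i})\big]
=\sum_{i\geq0}\E\big[(\theta_{i-m}-\theta_i)(A_{t_{i+1}}-A_{t_i})\big].
\label{Trading}
\end{equation}
In particular, the left side is nonnegative if $A$ is a submartingale and
$\theta_i\leq\theta_{i-m}$ for all $i$.
\end{lem}
\begin{proof}
With $D_i=A_{t_{i+1}}-A_{t_i}$ we have $\E B_0=\sum_{i=0}^{m-1}\E D_i$ and
$\E[\theta_i(B_{t_{i+1}}-B_{t_i})]=\E[\theta_i(D_{i+m}-D_i)]$. Now collect the
coefficient of each $D_i$.
\end{proof}

\begin{thm}\label{Criterion}
For the OU process (\ref{OU}) the following are equivalent.
\begin{enumerate}
\item $Y$ is admissible.
\item $v(x)\geq0$ for every $x\in\mathcal{X}$.
\item There is a positive continuous martingale $S$ whose index (\ref{VIX}) equals
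$e^{Y_t}$ for all $t\geq0$.
\end{enumerate}
\end{thm}
\begin{proof}
We have already seen that (3) implies (1). Assume (2). Lemma \ref{Support} and
(\ref{OU}) show that $X$ stays in $\mathcal{X}$. Let $W$ be a Brownian motion
independent of $Y$, and define
\[
V_t=e^\kappa v(2Y_t),\qquad
S_t=\exp\Big(\int_0^t\sqrt{V_s}\,dW_s-\frac12\int_0^tV_s\,ds\Big).
\]
Conditioning on $Y$ shows that $S$ is a martingale. The right side of (\ref{VIX}) is
$\tau^{-1}\E[\int_t^{t+\tau}V_sds\,|\,\F_t]$, which equals $e^{2Y_t}$ by
(\ref{Inverse}). This proves (3).

It remains to show that (1) implies (2). Suppose that $Y$ is admissible and that
$v(x_0)<0$ for some $x_0\in\mathcal{X}$. Put $h=\delta/m$ and
$w(x)=\int_0^h\Phi(e^{-s},x)ds$. By continuity, we can choose $m$, a number
$\epsilon>0$ and an open interval $O$ containing $x_0$ such that $w\leq-\epsilon$ on
$O$. For $0\leq j<m$ let
\[
\sigma_j=\min\{k\geq0:X_{jh+k\delta}\in O\}.
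\]
These times are almost surely finite. Indeed, the stationary version of
$(X_{jh+k\delta})_k$ is an ergodic autoregression, so it visits every neighborhood of
$x_0$ infinitely often. The version with a constant initial value differs from it by a
quantity that tends to zero.

Take $\theta_{j+km}=1_{\{k<\sigma_j\wedge N\}}$ for $k\geq0$. Then
$\theta_{j+(k-1)m}-\theta_{j+km}$ is the indicator of $\{\sigma_j\wedge N=k\}$. With
$B_t=\delta e^{X_t}$, the left side of (\ref{Trading}) depends only on the law of $X$.
It is nonnegative by admissibility and Lemma \ref{Strategy}.

On the other hand, we can evaluate it in the natural filtration of $X$ with the process
$\tilde A_t=e^\kappa\int_0^tv(X_s)ds$. This process has the same $B$ by
(\ref{Inverse}), and its increment over $[t_i,t_{i+1}]$ has conditional mean
$e^\kappa w(X_{t_i})$. Therefore
\begin{align*}
0&\leq\sum_{j=0}^{m-1}\E\,w\big(X_{jh+(\sigma_j\wedge N)\delta}\big)\\
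&\leq\sum_{j=0}^{m-1}\Big(-\epsilon P(\sigma_j\leq N)
+\E\big[|w(X_{jh+N\delta})|;\,\sigma_j>N\big]\Big).
\end{align*}
Since $|w(x)|\leq C(1+xe^x)$, uniform integrability shows that the last expression
tends to $-m\epsilon$ as $N\to\infty$. This is a contradiction.
\end{proof}

\begin{rem}
Independent factors do not help. Suppose that (\ref{Adm}) holds with $Y+Z$ in place of
$Y$, where $Y$ and $Z$ are adapted and independent and $\E e^{2Z_t}$ is a finite
constant. Replace the filtration by the natural filtration of $Y$, and $A_t$ by its
conditional expectation. Then (\ref{Adm}) holds for $Y$, up to a constant factor.
\end{rem}

\section{Admissible Driving Processes}
The behavior of $v$ at $-\infty$ turns out not to depend on $L$. Let
$\varphi(z)=ze^{-z}$, and for $z>0$ define
\[
p(z)=1-\delta\sum_{k\in\mathbb{Z}}\varphi(zq^k).
\]
We shall use the identity
\begin{equation}
|\Gamma(1+iy)|^2=\frac{\pi y}{\sinh\pi y},\qquad y\neq0.\label{Gamma}
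\end{equation}

\begin{lem}\label{Oscillation}
For every $z>0$ we have $v(-ze^{n\delta})\to p(z)$ as $n\to\infty$. Furthermore,
\begin{equation}
p(z)=-\sum_{m\neq0}\Gamma(1+im\omega)\,z^{-im\omega},\label{Fourier}
\end{equation}
and $p$ takes negative values.
\end{lem}
\begin{proof}
Writing $k=n+j$ in (\ref{Phi}), we get
\[
v(-ze^{n\delta})=1-\delta\sum_{j\geq-n}\varphi(zq^j)
\Big(1+\frac{K'(q^{n+j})}{ze^{n\delta}}\Big)e^{-K(q^{n+j})}.
\]
The limit follows by dominated convergence. The continuous function $s\mapsto p(e^s)$
has period $\delta$. Its Fourier coefficients are
\[
\frac1\delta\int_0^\delta p(e^s)e^{im\omega s}ds
=1_{\{m=0\}}-\int_\R\varphi(e^s)e^{im\omega s}ds=1_{\{m=0\}}-\Gamma(1+im\omega).
\]
By (\ref{Gamma}) they are summable, which gives (\ref{Fourier}). So the function has
mean zero and is not identically zero.
\end{proof}

\begin{thm}\label{Dichotomy}
\begin{enumerate}
\item If $L$ is not a subordinator plus a drift, then $Y$ is not admissible, whatever
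the values of $\lambda$ and $\tau$.
\item If $L$ is a subordinator plus a drift, then $Y$ is admissible when $\lambda\tau$
is small enough, and it is not admissible when $\lambda\tau$ is large enough.
\end{enumerate}
\end{thm}
\begin{proof}
In the first case $\mathcal{X}$ contains a half-line $(-\infty,c]$. By Lemma
\ref{Oscillation}, $v$ is negative somewhere on it, and Theorem \ref{Criterion}
applies.

In the second case we may assume that $\ell=0$, so that $\mathcal{X}=[0,\infty)$. As
$K'$ is increasing, every term of (\ref{Phi}) is nonnegative for $x\geq K'(1)$. On
$[0,K'(1)]$ we write
\[
v(x)=1+\frac{\delta}{1-q}\sum_{k\geq0}(q^k-q^{k+1})\,\partial_uG(q^k,x).
\]
This is a Riemann sum of a jointly continuous function. As $\delta\to0$, $v(x)$
therefore converges uniformly on this interval to $G(1,x)$, which is positive. Finally,
$v(0)\leq1-\delta\psi(1)e^{-\kappa}$, which is negative for large $\delta$.
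\end{proof}

Thus the restriction to subordinators, which is made in \cite{Sp} for simplicity, is
forced by the meaning of the data. A Brownian component of any size is excluded, and so
are downward jumps.

\begin{rem}
For slow mean reversion the oscillation is very small. When $\lambda\tau=1/2$,
(\ref{Fourier}) has amplitude about $2|\Gamma(1+4\pi i)|\approx5\cdot10^{-8}$. It is
therefore easily missed in a numerical calculation. Section 6 shows that for fast mean
reversion the negative values of $v$ are substantial.
\end{rem}

One may try to keep a lognormal VIX by adding correlated factors or long memory. This
does not work either.

\begin{thm}\label{Gauss}
Let $Y$ be a stationary Gaussian process whose autocovariance $\gamma$ is continuous,
with $\gamma(0)>0$ and $\gamma(t)\to0$ as $t\to\infty$. Then $Y$ is not admissible for
any window $\tau$.
\end{thm}
\begin{proof}
Suppose that it is. We show that $\gamma$ must be an exponential. For
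$0\leq s\leq\tau$, the interval $[t_0+s,t_0+s+\tau]$ is contained in $[t_0,t_0+2\tau]$.
Since $A$ is a submartingale, (\ref{Adm}) gives
\[
\E\big[\xi e^{2Y_{t_0+s}}\big]\leq
\E\big[\xi e^{2Y_{t_0}}\big]+\E\big[\xi e^{2Y_{t_0+\tau}}\big]
\]
for every bounded $\F_{t_0}$-measurable $\xi\geq0$. By monotone convergence $\xi$ need
not be bounded. Take $\xi=\exp(c_1Y_{t_0}+c_2Y_{t_0-t})$ with $0\leq t\leq t_0$. The
inequality becomes
\[
e^{2g(s)}\leq e^{2g(0)}+e^{2g(\tau)},\qquad\textrm{where}\quad
g(s)=c_1\gamma(s)+c_2\gamma(t+s).
\]
Here $c_1$ and $c_2$ can be multiplied by an arbitrary real number. Consequently,
$g(\tau)=g(0)$ forces $g(s)=g(0)$ for all $s\in[0,\tau]$.

Put $f(t)=\gamma(t+\tau)-\gamma(t)$. Note that $\gamma(s)\neq\gamma(0)$ for $s>0$, since
otherwise $Y$, and hence $\gamma$, would be periodic. In particular $f(0)\neq0$. The
choice $c_1=f(t)$, $c_2=-f(0)$ gives $g(\tau)=g(0)$, and we conclude that
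\[
\gamma(t+s)-\gamma(t)=\beta(s)f(t),\qquad
\beta(s)=\frac{\gamma(s)-\gamma(0)}{f(0)},
\]
for all $t\geq0$ and $0\leq s\leq\tau$. Hence, for $0\leq s\leq\tau/2$,
\[
\beta(\tau/2)f(t+s)=\gamma(t+s+\tau/2)-\gamma(t+s)
=\big(\beta(s+\tau/2)-\beta(s)\big)f(t).
\]
As $\beta(\tau/2)\neq0$, comparison with the case $t=0$ yields $f(t+s)f(0)=f(t)f(s)$.
The function $f$ is continuous and tends to zero, so $f(t)=f(0)e^{-\lambda t}$ for some
$\lambda>0$. Then $\gamma(t)=-\sum_{k\geq0}f(t+k\tau)$ is a multiple of
$e^{-\lambda t}$. So $Y$ has the law of a stationary OU process driven by a Brownian
motion with drift, in contradiction with Theorem \ref{Dichotomy}.
\end{proof}

\section{The Floor of the VIX}
In this section $L$ is a subordinator plus a drift. The essential infimum of the VIX
in the stationary regime is then $e^\ell$. We subtract $\ell$ from $Y$ and assume that
$\ell=0$. With this normalization,
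\[
e^{-\kappa/2}=\frac{\textrm{floor of the VIX}}
{\textrm{stationary root mean square of the VIX}}.
\]
Let $\kappa^*(\delta)$ be the supremum of $\kappa$ over all such $L$ for which $Y$ is
admissible.

If $\nu$ is the L\'{e}vy measure of $F_X$, then
$K(u)=\int_0^\infty(e^{uy}-1)\nu(dy)$. If $Y$ is admissible, then Theorem
\ref{Criterion} and (\ref{Inverse}) give
\begin{equation}
\Phi(u,x)\geq0\qquad\textrm{for }0<u\leq1,\ x\geq0.\label{Positive}
\end{equation}
We first show that large jumps cannot dominate.

\begin{lem}\label{Jumps}
If $Y$ is admissible and $\kappa\geq1$, then $\psi(1)\leq(1+\omega)\kappa^2$.
\end{lem}
\begin{proof}
Put $J=3\kappa/\delta$ and write $K=K_1+K_2$, where $K_1$ and $K_2$ are the integrals
over $(0,J]$ and $(J,\infty)$. Let $Z\geq0$ be an infinitely divisible variable with
cumulant function $K_1$. Then $\E G(u,Z)=e^{-K_2(u)}$, and (\ref{Positive}) gives
\[
0\leq\E\Phi(u,Z)=1-\delta\sum_{k\geq0}uq^kK_2'(uq^k)e^{-K_2(uq^k)}.
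\]
In particular,
\begin{equation}
\delta uK_2'(u)\leq e^{K_2(u)},\qquad0<u\leq1.\label{K2}
\end{equation}
Suppose that $K_2(u)=1$ for some $u\leq1$. Then $u\geq1/\kappa$ by convexity, and
$K_2'(u)\geq JK_2(u)=J$. So (\ref{K2}) gives $3\leq e$, which is false. Hence
$K_2(1)<1$, and $K_2'(1)\leq e/\delta$ by (\ref{K2}).

The inequality $ye^y\leq(1+y)(e^y-1)$ gives $K_1'(1)\leq(1+J)\kappa$. Altogether,
\[
\psi(1)=K'(1)\leq\frac{e}{\delta}+\kappa+\frac{3\kappa^2}{\delta}
\leq(1+\omega)\kappa^2.\qedhere
\]
\end{proof}

The oscillation of Lemma \ref{Oscillation} now takes place outside the state space.
Nevertheless it constrains the model. The idea of the next proof is to start $X$ far
below its floor and to carry the oscillation up to the floor by optional stopping.

\begin{prop}\label{Upper}
There is an absolute constant $C$ such that, if $Y$ is admissible and $\kappa\geq2$,
\begin{equation}
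e^\kappa\,|\Gamma(1+i\omega)|\leq C(1+\omega)\,\kappa^2\log\kappa.\label{Main}
\end{equation}
\end{prop}
\begin{proof}
Consider the entire functions
\[
H(x)=\int_0^1u^{i\omega}\,\partial_uG(u,x)\,du,\qquad r(x)=G(1,x)-H(x).
\]

\emph{Step 1: the limit at $-\infty$.} For $z>0$, the substitution $u=y/z$ gives
\[
H(-z)=-z^{-i\omega}\int_0^zy^{i\omega}\Big(1+\frac{K'(y/z)}{z}\Big)e^{-y-K(y/z)}dy.
\]
By dominated convergence,
\begin{equation}
\lim_{x\to-\infty}|r(x)|=|\Gamma(1+i\omega)|.\label{Far}
\end{equation}

\emph{Step 2: $r$ is small above the floor and slightly below it.} Since
$e^{i\omega\delta}=1$, termwise integration of (\ref{Phi}) gives
\[
\frac1\delta\int_0^\delta e^{-i\omega s}\Phi(e^{-s},x)\,ds=H(x).
\]
By (\ref{Positive}) and (\ref{Inverse}) it follows that $|H(x)|\leq e^{x-\kappa}$ for
$x\geq0$. Hence $|r(x)|\leq2e^{x-\kappa}$ there. For complex $x$ with $|x|\leq1$ we
have
\[
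|r(x)|\leq e+\int_0^1(1+K'(u))e^{1-K(u)}du\leq3e.
\]
Thus, on the upper half of the unit disc, $|r(\zeta^2)|$ is at most $3e$ on the arc and
at most $3e^{1-\kappa}$ on the diameter. The harmonic measure of the arc at
$\zeta=i\sqrt y$ is $\frac4\pi\arctan\sqrt y\leq2\sqrt y$. The maximum principle for
the subharmonic function $\log|r(\zeta^2)|$ gives
\[
|r(-y)|\leq3e\cdot e^{-\kappa(1-2\sqrt y)},\qquad 0<y<1.
\]
With $\eta=\kappa^{-2}$ we obtain
\begin{equation}
|r(x)|\leq3e^4e^{x-\kappa}\qquad\textrm{for all }x\geq-\eta.\label{Near}
\end{equation}

\emph{Step 3: a martingale.} Integration by parts gives
\[
r(x)=1+i\omega\int_0^\infty e^{-i\omega s}\big(G(e^{-s},x)-1\big)ds.
\]
Define
\[
M_t=e^{-i\omega t}r(X_t)+i\omega\int_0^te^{-i\omega s}e^{X_s-\kappa}ds.
\]
By (\ref{Semigroup}) and Fubini's theorem, which is justified by (\ref{DG}), we have
$\E_xM_t=r(x)$ for all $x\in\R$ and $t\geq0$. By the Markov property, $M$ is a
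martingale, and it is c\`{a}dl\`{a}g.

Start $X$ at $x<-\eta$ and let $T=\inf\{t:X_t\geq-\eta\}$. Because $L$ is
nondecreasing,
\begin{equation}
X_t\geq e^{-(t-s)}X_s\qquad\textrm{for }s\leq t.\label{Rise}
\end{equation}
In particular $T\leq\log(|x|/\eta)$. Put $I=\int_0^Te^{X_s}ds$. Optional stopping and
(\ref{Near}) yield
\begin{equation}
e^\kappa|r(x)|\leq3e^4\,\E_xe^{X_T}+\omega\,\E_xI.\label{Stop}
\end{equation}

\emph{Step 4: the two expectations.} Letting $t\uparrow T$ in (\ref{Rise}) shows that
$X_s\leq-\eta e^{T-s}$ for $s<T$. Therefore
\[
I\leq\int_0^\infty\exp(-\eta e^s)\,ds\leq1+2\log\kappa.
\]
Next, $X_{T-}<0$, so that
\[
e^{X_T}\leq1+\sum_{s\leq T}e^{X_{s-}}(e^{\Delta X_s}-1).
\]
As $\int(e^{2y}-1)F_L(dy)=\psi(1)$, the compensation formula gives
$\E_xe^{X_T}\leq1+\psi(1)\E_xI$. Insert these bounds and Lemma \ref{Jumps} into
(\ref{Stop}), let $x\to-\infty$, and use (\ref{Far}).
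\end{proof}

To state the result, define
\[
R(z)=1-\delta\sum_{k\geq0}\varphi(zq^k),\qquad z\in\R.
\]
We have $R\geq1$ on $(-\infty,0]$, and $R(ze^{n\delta})\to p(z)$ for $z>0$. By Lemma
\ref{Oscillation}, $R$ has a smallest zero, which we denote by $z^*(\delta)>0$.

\begin{thm}\label{Floor}
\begin{enumerate}
\item For every $\delta>0$ we have $z^*(\delta)\leq\kappa^*(\delta)<\infty$.
\item If $\delta\geq e$, then $\kappa^*(\delta)=z^*(\delta)<1$, and the supremum is not
attained.
\item As $\delta\to0$,
\[
\kappa^*(\delta)=\frac{\pi^2}{\delta}+O\Big(\log\frac1\delta\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
(1) Finiteness follows from (\ref{Main}). Fix $0<z<z^*$, and let $F_X$ be the gamma law
with shape $a>z$ and rate $a/z$. Its BDLP is a compound Poisson process with
exponential jumps. As $a\to\infty$, $K'(u)=z/(1-zu/a)$ tends to $z$ uniformly on
$[0,1]$. Hence $v(x)\to R(z-x)$ uniformly on $[0,z+1]$, and the limit is positive
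there. Also $v(x)\geq1$ for $x\geq K'(1)$. So $Y$ is admissible for large $a$, while
$\kappa\to z$.

(2) Write $z=z^*$. Since $R(1)<1-\delta/e\leq0$, we have $z<1$. From $R(z)=0$ we get
\begin{equation}
\frac1{\delta z}=\sum_{k\geq0}q^ke^{-zq^k}\leq e^{-z}+\frac1{e^\delta-1}<2e^{-z}.
\label{Compare}
\end{equation}
Suppose that $Y$ is admissible and $\kappa\geq z$, and choose $u\leq1$ with $K(u)=z$. We
can expand $K(u)=\sum_{j\geq1}c_ju^j$ with all $c_j>0$, and then
$\psi(u)=\sum_jjc_ju^j$. By convexity, $K(uq^k)\leq zq^k$. Thus $\Phi(u,0)\geq0$
implies
\[
1\geq\delta\sum_{j\geq1}c_ju^j\sum_{k\geq0}jq^{jk}e^{-zq^k}.
\]
The inner sum equals $1/(\delta z)$ for $j=1$. For $j\geq2$ it is at least $2e^{-z}$,
which is strictly larger by (\ref{Compare}). So the right side exceeds $K(u)/z=1$, a
contradiction.

(3) Note that $\pi\omega/2=\pi^2/\delta$. By (\ref{Gamma}),
$|\Gamma(1+i\omega)|\geq\sqrt{2\pi\omega}\,e^{-\pi\omega/2}$. So (\ref{Main}) gives
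$\kappa-3\log\kappa\leq\pi\omega/2+O(\log\omega)$, and the upper bound follows.

For the lower bound, (\ref{Fourier}) and (\ref{Gamma}) show that, for large $\omega$
and all $z>0$,
\[
R(z)=p(z)+\delta\sum_{k\geq1}\varphi(ze^{k\delta})
\geq\delta\varphi(ze^\delta)-C\sqrt\omega\,e^{-\pi\omega/2}.
\]
Put $y_0=\pi\omega/2-\log\omega$. The function $\varphi$ decreases on $[1,\infty)$. So
for $1\leq z\leq qy_0$ the first term is at least
$\delta\varphi(y_0)=\delta y_0\,\omega e^{-\pi\omega/2}$. Since $\delta y_0\to\pi^2$, we
get $R>0$ on $[1,qy_0]$ for large $\omega$. As $R$ decreases on $[0,1]$, it is positive
there too. Hence $z^*\geq qy_0\geq\pi^2/\delta-\log\omega-\pi^2$, and we conclude by
(1).
\end{proof}

For fast mean reversion the criterion only has to be checked at the floor.

\begin{cor}\label{Fast}
Let $\delta\geq e$ and $\ell=0$. Then $Y$ is admissible if and only if
\[
\kappa\leq1\qquad\textrm{and}\qquad\delta\sum_{k\geq0}\psi(q^k)e^{-K(q^k)}\leq1.
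\]
\end{cor}
\begin{proof}
The second condition says that $v(0)\geq0$, so both are necessary by Theorems
\ref{Criterion} and \ref{Floor}. Together they imply $\psi(1)\leq e/\delta\leq1$. The
derivative in $x$ of $(ux-\psi(u))G(u,x)$ is $u(1+ux-\psi(u))G(u,x)$, which is then
nonnegative for $x\geq0$. So $v$ is nondecreasing on $[0,\infty)$.
\end{proof}

\section{Parametric Models and Real Data}
We now return to the two models of \cite{Sp}. Both have $\ell=0$.

\subsection{Gamma OU model}
Let $F_Y=\mathrm{Gamma}(a,b)$ with $b>2$. Then
\[
K(u)=-a\log\Big(1-\frac{2u}{b}\Big),\qquad\psi(u)=\frac{2au}{b-2u}.
\]
For $\delta\geq e$, Corollary \ref{Fast} describes the admissible parameters. For
instance, when $a=1$ the model is admissible if and only if
$b\geq2\delta/(1-e^{-\delta})$.

\subsection{Inverse Gaussian OU model}
Let $F_Y=\mathrm{IG}(a,b)$ with $b>2$. Corollary \ref{Fast} now applies with
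\[
K(u)=a\big(b-\sqrt{b^2-4u}\big),\qquad\psi(u)=\frac{2au}{\sqrt{b^2-4u}}.
\]

\subsection{The fitted parameters}
From daily data for 2004, Table V of \cite{Sp} estimates $\mu=\E L_1$,
$\sigma^2=\mathrm{Var}(L_1)$ and $\lambda$ by $2.781769$, $0.0191974$ and $0.176725$.
Taking $\tau=21$ trading days, we find
\[
\delta\approx3.711>e,\qquad z^*(\delta)\approx0.380,\qquad z^*(\delta)<0.381.
\]
By Theorem \ref{Floor}, an admissible VIX with this rate of mean reversion can never
fall below $82\%$ of its root mean square. Jensen's inequality gives
$2(\mu-\ell)<0.381$. So any admissible OU model with the fitted $\mu$ and $\lambda$ has
its floor above $13.3$ index points. The two fitted models have their floor at $1$, and
they are not admissible.

The failure is not confined to remote states. In both fitted models
$\psi(1)\approx5.602$ and $\kappa\approx5.583$. At $x=2\log13$ all terms of the series
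(\ref{Phi}) are negative, and the first one alone gives $v(x)<-0.1$. Hence the implied
spot variance is negative when the VIX is $13$. On the logarithmic scale this is $2.2$
standard deviations below the fitted mean.

These estimates describe the physical measure, so one may hope to restore admissibility
with a risk premium. The usual choice is a change of measure that preserves the OU
structure, as in Nicolato and Venardos \cite{NV}. Such a change cannot move the floor.

\begin{prop}
Under $P$, let $Y$ solve (\ref{OU}), where $L$ is a subordinator plus a drift $\ell$.
Let $Q$ be equivalent to $P$ on $\sigma(Y_s,s\leq t)$ for every $t$. Suppose that under
$Q$ the process $Y$ is an admissible OU process that satisfies the assumptions of
section 2. Then it has the same $\lambda$ and $\ell$ under $Q$, and
\[
\lim_{t\to\infty}\E_Q\,e^{2Y_t}\leq e^{2\ell+\kappa^*(\lambda\tau)}.
\]
\end{prop}
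\begin{proof}
By Theorem \ref{Dichotomy}, the BDLP under $Q$ is a subordinator plus a drift $\ell'$.
Let $\lambda'$ be the rate under $Q$. The identity
\[
Y_t-Y_0-\sum_{s\leq t}\Delta Y_s=-\lambda\int_0^t(Y_s-\ell)\,ds
\]
holds almost surely under $P$, and hence under $Q$. Under $Q$ it also holds with
$\lambda'$ and $\ell'$. As $Y$ is not constant, $\lambda'=\lambda$ and $\ell'=\ell$. The
bound now follows from (\ref{Semigroup}) and the definition of $\kappa^*$.
\end{proof}

For the fitted models this means that, under any such pricing measure, long-dated VIX
futures would be worth less than $e^{0.1905}<1.21$ index points. The corresponding
physical mean is about $16$.

\section{Discussion and Future Work}
We have characterized the L\'{e}vy driven OU processes that can serve as $\log(\VIX)$
under a pricing measure. Only subordinators with drift occur, and they are subject to a
sharp bound on how far the index can fall below its typical level. None of this
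contradicts the statistical fit found in \cite{Sp}. It shows that, for pricing, the
fitted models need either a much higher floor or a change of measure that leaves the OU
class.

Two questions remain open. The first is the exact value of $\kappa^*(\delta)$ for
$\delta<e$. The second concerns inadmissible models. The proof of Theorem
\ref{Criterion} shows that they break down on a finite horizon, but it does not
identify the shortest such horizon. Knowing it would tell us for which maturities these
models can still be used safely.

\end{document}
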